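\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Rlin}{R^{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Linear Estimation over Convex Classes with Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a linear functional from linear measurements of a parameter that lies in a known symmetric convex body. When the design is fixed, a classical theorem says that linear estimators are minimax up to a factor $1.25$, whatever the body. We ask what remains of this guarantee when the design is random and the parameter is chosen before the design is drawn, as in random-design regression and survey sampling.

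We determine, for every body and up to universal constants, the largest possible ratio between the linear minimax risk and the minimax risk. It is given by a formula involving the principal Dirichlet eigenvalues of the body. The upper bound holds for all design distributions, noise levels and quadratic losses. The lower bound holds for every nonzero functional, with i.i.d.\ Gaussian covariates. As a consequence, linear estimators are optimal up to a dimension-free factor if and only if the norm defining the class has type~$2$. For the unit ball of $\ell_p^d$, the ratio is of order $d^{2/p-1}$ if $p\le2$, and of order $\min\{p,\log d\}$ if $p\ge 2$.
\end{abstract}

\section{Introduction}

Many standard estimators are weighted sums of the observed responses, with weights that depend only on the design. Ridge regression, kernel smoothing, importance weighting and covariate balancing all have this form. The usual justification for restricting attention to them is very general. Suppose that the parameter lies in a symmetric convex set and that the target is a linear functional of it. Without noise, a linear estimator is then exactly minimax (Smolyak's lemma, see \citealp{bakhvalov}). With Gaussian noise, the best linear estimator has worst-case mean squared error within a factor $1.25$ of the optimum \citep{ik,donoho}.

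These are statements about a \emph{fixed} design. They can be applied conditionally on a random design, but the worst-case parameter is then allowed to depend on the realized design, which is pessimistic \citep{hirshberg}. In most learning problems the parameter is fixed first and the data are collected afterwards. \citet{cvv} studied this order of play for estimating the mean of a finite population of bounded values from a random sample with known distribution. They showed how to approximate the best linear (in their terminology, \emph{semilinear}) estimator, and observed that a nonlinear estimator can be strictly better; see also \citet{browncohen}. \citet{pwx} proved that a ridge estimator is minimax up to a constant for every random design when the class is an ellipsoid. To our knowledge, it has remained open which other classes have this property, and how much is lost on those that do not.

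In this work we answer both questions. Call \emph{price of linearity} of a symmetric convex body $K\subset\R^d$, written $\Pi(K)$, the largest ratio between the linear minimax risk and the minimax risk over all random designs, noise levels and quadratic losses. Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is that, for a universal constant $c>0$,
\[
c\,\Lambda(K)\le\Pi(K)\le4\,\Lambda(K),
\qquad\text{where}\qquad
\Lambda(K)=\sup_{Q,\Sigma}\frac{\lambda(Q)}{\tr(Q\Sigma^{-1})}\;.
\]
Here $\lambda(Q)$ is the principal Dirichlet eigenvalue of the operator $-\sum_{a,b}Q_{ab}\partial_a\partial_b$ on $K$, and $\Sigma$ ranges over the second moment matrices of distributions on $K$. The lower bound is attained for \emph{every} nonzero scalar functional, by a low-noise regression problem with $d-1$ i.i.d.\ Gaussian covariates. It is also attained in the finite population model of \citet{cvv}, when the values are linear in known features with coefficients in $K$ (Corollary~\ref{c:population}).

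We then relate $\Lambda(K)$ to the type~$2$ constant $T(K)$ of the norm whose unit ball is $K$. The price is at most $64\,T(K)^2$, this is tight up to a factor $O(\log^2d)$ for every body, and a dimension-free price is equivalent to type~$2$ (Corollary~\ref{c:type}). The table below compares the two settings for a scalar target. Note that the price is unbounded even for the cube.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
\textsc{class} & \textsc{fixed design} & \textsc{worst random design}\\ \hline\hline
ellipsoid & $\le1.25$ & $\Theta(1)$ \citep{pwx}\\
ball of $\ell_p^d$, $1\le p\le2$ & $\le1.25$ & $\Theta(d^{2/p-1})$ (this paper)\\
ball of $\ell_p^d$, $2\le p\le\infty$ & $\le1.25$ & $\Theta(\min\{p,\log d\})$ (this paper)\\
any symmetric convex body $K$ & $\le1.25$ & $\Theta(\Lambda(K))$ (this paper)\\ \hline
\end{tabular}
\end{center}

The two bounds come from the two sides of one convex duality. A linear estimator sees a prior only through its second moment matrix $\Sigma$, so it pays the Bayes risk of the Gaussian prior $N(0,\Sigma)$. This Gaussian may lie far outside $K$. If some prior supported on $K$ has Fisher information comparable to $\Sigma^{-1}$, then the van Trees inequality forces every estimator to pay a comparable risk. If no such prior exists, a separating hyperplane gives a matrix $Q$ with a large eigenvalue $\lambda(Q)$. We turn this certificate into a design, which reveals the parameter up to a multiple of one random vector $u\sim N(0,Q)$. We also turn it into an estimator, which picks the consistent parameter where a principal eigenfunction is largest. A large eigenvalue means that a random step in direction $u$ is very unlikely to increase the eigenfunction, so the estimate stays close to the truth.

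\paragraph{Further related work}
For vector targets, linear estimators can be suboptimal even when the design is fixed, with $\ell_p$ balls for $p<2$ as the standard example \citep{dj}. Sufficient conditions for their near-optimality in that setting include quadratic convexity \citep{dlm} and the ellitope structure of \citet{jn}. Type~$2$ is used by \citet{neykov} as a sufficient condition for efficient near-optimal estimation, and it underlies the extension theorem of \citet{maurey}, which linearizes noiseless recovery from a fixed design. In sparse regression, nonlinear estimators of a single coordinate are known to benefit from a Gaussian design with known covariance \citep{jm}.

Several of our tools are classical. The reduction of linear minimax risk to a least favorable moment matrix appears in \citet{pilz}. For the van Trees inequality see \citet{gl}, and for truncated Gaussian priors see \citet{heinrich}, \citet{jn} and \citet{pwx}. Dirichlet eigenvalues entered minimax theory through \citet{levit} and \citet{bickel}, where they give the second-order term of the risk at small noise. Here they control its order of magnitude.

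\section{Preliminaries}\label{s:prel}

Throughout, $K\subset\R^d$ is compact, convex, symmetric about the origin, and has nonempty interior. We write $\|\cdot\|$ for the norm with unit ball $K$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean or Frobenius norm. The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive universal constants that may change from line to line.

An \emph{experiment} consists of a noise level $\sigma\ge0$ and the law of a pair of random matrices: a design $X\in\R^{n\times d}$ and a target $F\in\R^{k\times d}$ with $\E|F|^2<\infty$. A parameter $\theta\in K$ is fixed before $(X,F)$ is drawn. The learner observes $X$, $F$ and
\[
y=X\theta+\sigma\xi,\qquad \xi\sim N(0,I_n)\text{ independent of }(X,F).
\]
The minimax risk and the linear minimax risk are
\[
R=\inf_{A}\sup_{\theta\in K}\E\bigl|A(X,F,y)-F\theta\bigr|^2,
\qquad
\Rlin=\inf_{W}\sup_{\theta\in K}\E\bigl|W(X,F)\,y-F\theta\bigr|^2,
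\]
where $A$ and $W$ are measurable maps that may depend on $K$ and on the experiment. The price of linearity $\Pi(K)$ is the least number such that $\Rlin\le\Pi(K)R$ in every experiment.

Let $\cC$ be the convex hull of $\{\theta\theta^\top:\theta\in K\}$, and let $\cC_+$ be the nonempty set of its positive definite elements. For $\Sigma\succ0$, we have $vv^\top\preceq a\Sigma$ if and only if $v^\top\Sigma^{-1}v\le a$. Since $f^\top\Sigma f\le\|f\|_*^2$ for all $\Sigma\in\cC$ and $f\in\R^d$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:norm}
\|v\|^2\le v^\top\Sigma^{-1}v\qquad\text{for all }v\in\R^d,\ \Sigma\in\cC_+\;.
\end{equation}
The following formula for the linear risk is proved in Appendix~\ref{a:linear}.

\begin{lemma}\label{l:linear}
In every experiment, $\Rlin=\sup_{\Sigma\in\cC_+}\E[\rho(\Sigma)]$, where
\[
\rho(\Sigma)=\sum_{\text{rows }f^\top\text{ of }F}\ \max\left\{\frac{(f^\top v)^2}{v^\top\Sigma^{-1}v+|z|^2}\;:\;Xv+\sigma z=0,\ (v,z)\ne0\right\}.
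\]
\end{lemma}

Let $\Phi$ be the set of Lipschitz functions $\varphi\colon\R^d\to\R$ that vanish outside $K$ and satisfy $\int\varphi^2=1$. For $\varphi\in\Phi$ and $Q\succeq0$, set
\[
J(\varphi)=4\int\nabla\varphi\,\nabla\varphi^\top,
\qquad
\lambda(Q)=\lambda_K(Q)=\inf_{\varphi\in\Phi}\frac14\tr\bigl(QJ(\varphi)\bigr).
\]
The matrix $J(\varphi)$ is the Fisher information of the density $\varphi^2$. When $Q\succ0$, the number $\lambda(Q)$ is the principal Dirichlet eigenvalue of $-\sum_{a,b}Q_{ab}\partial_a\partial_b$ on the interior of $K$. Directly from the definition, $\lambda_K(Q)$ is nondecreasing and positively homogeneous in $Q$, nonincreasing in $K$, and satisfies $\lambda_{rK}=\lambda_K/r^2$.

\begin{definition}[Spectral ratio]
The spectral ratio of $K$ is
\[
\Lambda=\Lambda(K)=\sup\left\{\frac{\lambda(Q)}{\tr(Q\Sigma^{-1})}\;:\;Q\succeq0,\ Q\ne0,\ \Sigma\in\cC_+\right\}.
\]
\end{definition}

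Replacing $Q$ by $Q+\eps I$ shows that the supremum may be restricted to $Q\succ0$. A change of variables shows that $\Lambda$ is invariant under invertible linear maps of $K$. We check in Appendix~\ref{a:type} that $1/4\le\Lambda<\infty$.

\section{The Ground-State Estimator}\label{s:estimator}

Our nonlinear estimator (Algorithm~\ref{alg}) is parameterized by a matrix $Q\succ0$. Let $\psi$ be the principal Dirichlet eigenfunction, or \emph{ground state}, of $-\sum_{a,b}Q_{ab}\partial_a\partial_b$ on the interior of the enlarged body $2K$. It is positive and continuous there, and its eigenvalue is $\lambda(Q)/4$.

We use two known facts, both of which reduce to the case of the Laplacian by the substitution $x\mapsto Q^{-1/2}x$. First, the ground state of a bounded convex domain is log-concave \citep[Theorem~6.1]{bl}. Second, it is an eigenfunction of Brownian motion killed at the boundary \citep[see, e.g.,][]{cz}: if $(B_r)_{r\ge0}$ is a Brownian motion with $B_r\sim N(0,rQ)$, then for all $\theta\in K$ and $\tau>0$,
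\begin{equation}\label{e:killed}
\E\Bigl[\psi(\theta+B_\tau)\,\I\bigl\{\|\theta+B_r\|<2\text{ for all }r\le\tau\bigr\}\Bigr]=e^{-\lambda(Q)\tau/8}\,\psi(\theta)\;.
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{matrix $Q\succ0$, tolerance $\delta\ge0$, data $(X,F,y)$}
let $\psi$ be the ground state of $2K$ associated with $Q$\;
let $\widehat\theta$ be a (measurably chosen) maximizer of $\psi$ on $\{x\in K:|Xx-y|\le\delta\}$, or $\widehat\theta=0$ if this set is empty\;
\Return $F\widehat\theta$\;
\caption{Ground-state estimator}\label{alg}
\end{algorithm}

Whenever the true parameter $\theta$ is feasible in Algorithm~\ref{alg}, the estimate $\widehat\theta$ belongs to
\[
S(\theta)=\{x\in K:\psi(x)\ge\psi(\theta)\}\;.
\]
This set is compact, contains $\theta$, and is convex by log-concavity. The next lemma shows that a short random step from $\theta$ is likely to leave it, uniformly over $\theta$.

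\begin{lemma}\label{l:escape}
Let $u\sim N(0,Q)$ and suppose that $\E\|u\|^2\le1$. For all $\theta\in K$ and $0<t\le1/4$,
\[
\Pb\bigl(\theta+tu\in S(\theta)\bigr)\le\frac43\,e^{-\lambda(Q)t^2/8}\;.
\]
\end{lemma}

\begin{proof}
Let $\tau=t^2$, so that $B_\tau$ is distributed as $tu$. The bridge $b_r=B_r-(r/\tau)B_\tau$, $0\le r\le\tau$, is independent of $B_\tau$. By Doob's inequality for the submartingale $\|B_r\|^2$,
\[
\Pb\Bigl(\max_{r\le\tau}\|b_r\|\ge1\Bigr)\le\Pb\Bigl(\max_{r\le\tau}\|B_r\|\ge\tfrac12\Bigr)\le4\,\E\|B_\tau\|^2\le4t^2\le\frac14\;.
\]
Suppose that $\theta+B_\tau\in S(\theta)$ and $\max_{r\le\tau}\|b_r\|<1$. Then $\theta+(r/\tau)B_\tau\in K$ by convexity, so $\|\theta+B_r\|<2$ for all $r\le\tau$. Moreover, $\psi(\theta+B_\tau)\ge\psi(\theta)$. Therefore, \eqref{e:killed} and independence give
\[
e^{-\lambda(Q)t^2/8}\,\psi(\theta)\ge\psi(\theta)\cdot\frac34\cdot\Pb\bigl(\theta+B_\tau\in S(\theta)\bigr)\;.
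\]
Dividing by $\psi(\theta)>0$ completes the proof.
\end{proof}

\section{Upper Bound}\label{s:upper}

We first restate the definition of $\Lambda$ in terms of priors.

\begin{lemma}\label{l:prior}
For every $\Sigma\in\cC_+$ and every $a>4\Lambda$, there is $\varphi\in\Phi$ with $J(\varphi)\preceq a\Sigma^{-1}$.
\end{lemma}

\begin{proof}
Let $\cJ$ be the set of symmetric matrices $M$ such that $M\succeq J(\varphi)$ for some $\varphi\in\Phi$. If $\varphi_0,\varphi_1\in\Phi$ and $t\in[0,1]$, then $\varphi=\sqrt{(1-t)\varphi_0^2+t\varphi_1^2}$ belongs to $\Phi$. For every direction $v$, it satisfies $(\partial_v\varphi)^2\le(1-t)(\partial_v\varphi_0)^2+t(\partial_v\varphi_1)^2$ almost everywhere. Hence $\cJ$ is convex.

If $a\Sigma^{-1}\notin\cJ$, there is a nonzero symmetric $Q$ with $\tr(QM)\ge a\tr(Q\Sigma^{-1})$ for all $M\in\cJ$. Since $\cJ$ is closed under adding positive semidefinite matrices, $Q\succeq0$. Taking the infimum over $M$ gives $4\lambda(Q)\ge a\tr(Q\Sigma^{-1})$, which contradicts $a>4\Lambda$.
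\end{proof}

\begin{theorem}\label{t:upper}
In every experiment, $\Rlin\le4\Lambda(K)\,R$.
\end{theorem}

\begin{proof}
Fix $\Sigma\in\cC_+$ and $a>4\Lambda$, so that $a>1$. Take $\varphi$ from Lemma~\ref{l:prior}, and draw $\theta$ with density $\varphi^2$, independently of $(X,F,\xi)$. The pair $(\theta,\xi)$ has density $p(\theta,\xi)=\varphi(\theta)^2\gamma(\xi)$, where $\gamma$ is the standard Gaussian density.

Condition on $(X,F)$. Fix a row $f^\top$ of $F$, and let $h(y)$ be the corresponding coordinate of an arbitrary estimator. Clipping to $[-\|f\|_*,\|f\|_*]$ does not increase the error, so we may assume that $h$ is bounded. Let $(v,z)\neq0$ satisfy $Xv+\sigma z=0$. The derivative of $p$ in direction $(v,z)$ equals $Dp$ almost everywhere, where
\[
D=2\,\frac{\partial_v\varphi(\theta)}{\varphi(\theta)}\,\I\{\varphi(\theta)\ne0\}-z^\top\xi\;.
\]
Since $\xi$ is centered and independent of $\theta$,
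\[
\E[D^2]\le v^\top J(\varphi)v+|z|^2\le a\bigl(v^\top\Sigma^{-1}v+|z|^2\bigr)\;.
\]
On each line parallel to $(v,z)$, the observation $y=X\theta+\sigma\xi$ is constant, and $p$ is Lipschitz with compact support or Gaussian decay. Integrating by parts on each such line and applying Fubini's theorem, we obtain
\[
\E\bigl[(h(y)-f^\top\theta)\,D\bigr]=f^\top v\;.
\]
The Cauchy--Schwarz inequality now gives
\[
\E\bigl[(h(y)-f^\top\theta)^2\bigr]\ge\frac1a\cdot\frac{(f^\top v)^2}{v^\top\Sigma^{-1}v+|z|^2}\;.
\]
Maximize over $(v,z)$, sum over the rows of $F$, and average over $(X,F)$. The prior is supported on $K$ and does not depend on $(X,F)$, so $R\ge\E[\rho(\Sigma)]/a$. The theorem follows from Lemma~\ref{l:linear} by taking the supremum over $\Sigma$ and letting $a\downarrow4\Lambda$.
\end{proof}

To apply Theorem~\ref{t:upper}, we compare $\Lambda$ with two standard constants of the norm. The (Gaussian) \emph{type~$2$ constant} $T=T(K)$ is the least number such that $\E\|\sum_ig_ix_i\|^2\le T^2\sum_i\|x_i\|^2$ for all finite sequences $x_i\in\R^d$. Equivalently,
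\[
T^2=\max_{\Sigma\in\cC}\E\|\Sigma^{1/2}g\|^2\;.
\]
A norm within a factor $r$ of a Euclidean norm has $T\le r$, so $1\le T^2\le d$ by John's theorem. A Banach space has type~$2$ if these constants are bounded over its finite-dimensional subspaces.

The \emph{$\mathrm K$-convexity constant} $\kappa$ is the least number such that $\E\|\sum_ig_i\,\E[g_ih(g)]\|^2\le\kappa^2\,\E\|h(g)\|^2$ for all square-integrable vector-valued functions $h$ of finitely many Gaussian variables. It is the same for a norm and its dual, and it does not increase on passing to a subspace. We will need the following results.

\begin{theorem}[{\citealp{pisier82}; \citealp[Chapter~2]{pisier89}}]\label{t:pisier}
Every norm on $\R^d$ has $\kappa\le C\log(2d)$. A Banach space has $\kappa<\infty$ unless it contains, for every $k$, a subspace whose norm is within a factor $2$ of that of $\ell_1^k$.
\end{theorem}

The comparison is given by the next theorem, which is proved in Appendix~\ref{a:type}.

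\begin{theorem}\label{t:type}
For every $K$, we have $T^2/(17\kappa)^2\le\Lambda\le16\,T^2$.
\end{theorem}

In particular, a concave maximization problem determines the minimax risk of every experiment over a class of type~$2$. For ellipsoids, this is the theorem of \citet{pwx}, up to the value of the constant.

\begin{corollary}\label{c:risk}
We have $\Pi(K)\le64\,T^2\le64\,d$. In every experiment with $\sigma>0$,
\[
\frac{\Rlin}{64\,T^2}\le R\le\Rlin=\sup_{\Sigma\in\cC_+}\E\,\tr\Bigl(F\bigl(\Sigma^{-1}+\sigma^{-2}X^\top X\bigr)^{-1}F^\top\Bigr)\;.
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{t:upper} and~\ref{t:type}, and substitute $z=-Xv/\sigma$ in Lemma~\ref{l:linear}.
\end{proof}

\section{Lower Bound}\label{s:lower}

We now show that Theorem~\ref{t:upper} is tight for every body and every scalar target. The design comes from a pair $(Q,\Sigma)$ that nearly attains $\Lambda$. Since Lemma~\ref{l:escape} only covers steps $t\le1/4$, we first modify the pair so that $\|u\|$ is rarely small. The two lemmas of this section are proved in Appendix~\ref{a:lower}.

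\begin{lemma}\label{l:regular}
If $d\ge9$, there are $Q\succ0$ and $\Sigma\in\cC_+$ such that, for $u\sim N(0,Q)$,
\[
\tr(Q\Sigma^{-1})\le1,\qquad\lambda(Q)\ge\Lambda/328,\qquad\E\|u\|^{-8}\le C\;.
\]
\end{lemma}

Fix $f\in\R^d$ and $Q\succ0$, and let $S(\theta)$ be as in Section~\ref{s:estimator}. We bound the error of Algorithm~\ref{alg} through
\[
e_\delta(\theta,X)=\max\bigl\{|f^\top(x-\theta)|\;:\;x\in S(\theta),\ |X(x-\theta)|\le\delta\bigr\}\;.
\]
The second lemma lets us add a small amount of noise, or pass to a finitely supported design.

\begin{lemma}\label{l:limits}
Let $X,X_1,X_2,\dots$ be i.i.d.\ random matrices with $d$ columns, and let $r_0=\sup_{\theta\in K}\E[e_0(\theta,X)^2]$. Then
\[
\limsup_{\delta\downarrow0}\,\sup_{\theta\in K}\E\bigl[e_\delta(\theta,X)^2\bigr]\le r_0
\qquad\text{and}\qquad
\limsup_{M\to\infty}\,\sup_{\theta\in K}\frac1M\sum_{j=1}^Me_0(\theta,X_j)^2\le r_0\quad\text{a.s.}
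\]
\end{lemma}

\begin{theorem}\label{t:lower}
Let $d\ge2$. There is $Q\succ0$, depending only on $K$, with the following property. Let $X$ have $d-1$ independent rows with law $N(0,Q^{-1})$, and let $F=f^\top$ for an arbitrary fixed $f\neq0$. Then, for all sufficiently small $\sigma\ge0$,
\[
\Rlin>0\qquad\text{and}\qquad\Rlin\ge c\,\Lambda(K)\,R\;.
\]
Consequently, $c\,\Lambda(K)\le\Pi(K)\le4\,\Lambda(K)$.
\end{theorem}

\begin{proof}
For any $Q\succ0$, the matrix $XQ^{1/2}$ has independent standard Gaussian entries, so its kernel is a uniformly random line. Hence we may assume that $\ker X$ is spanned by a vector $u\sim N(0,Q)$. Choosing $(v,z)=(u,0)$ in Lemma~\ref{l:linear} and applying the Cauchy--Schwarz inequality, we get, for all $\sigma\ge0$ and $\Sigma\in\cC_+$,
\begin{equation}\label{e:linlower}
\Rlin\ge\E\left[\frac{(f^\top u)^2}{u^\top\Sigma^{-1}u}\right]\ge\frac{(\E|f^\top u|)^2}{\E[u^\top\Sigma^{-1}u]}=\frac2\pi\cdot\frac{f^\top Qf}{\tr(Q\Sigma^{-1})}>0\;.
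\end{equation}
If $d\le8$, then $\Lambda\le128$ by Theorem~\ref{t:type}, and the claim follows from $\Rlin\ge R$. Assume from now on that $d\ge9$. Take $(Q,\Sigma)$ from Lemma~\ref{l:regular} and write $\lambda=\lambda(Q)$. By \eqref{e:linlower}, we have $\Rlin\ge(2/\pi)f^\top Qf$, so it suffices to prove that $R\le Cf^\top Qf/\lambda$.

Fix $\theta\in K$ and let $s=\max\{|t|:\theta+tu\in S(\theta)\}$. Then
\[
e_0(\theta,X)=s\,|f^\top u|\qquad\text{and}\qquad s\le2/\|u\|\;.
\]
Since $S(\theta)$ is convex and contains $\theta$, the inequality $s\ge t>0$ implies that at least one of the points $\theta\pm tu$ lies in $S(\theta)$. By \eqref{e:norm}, we have $\E\|u\|^2\le\tr(Q\Sigma^{-1})\le1$. Lemma~\ref{l:escape} and the symmetry of $u$ therefore give
\[
\Pb(s\ge t)\le3e^{-\lambda t^2/8}\qquad\text{for }0<t\le1/4\;.
\]
It follows that
\begin{align*}
\E[s^4]&\le\E\bigl[\min\{s,1/4\}^4\bigr]+16\,\E\bigl[\|u\|^{-4}\,\I\{s>1/4\}\bigr]\\
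&\le12\int_0^\infty t^3e^{-\lambda t^2/8}\,\mathrm dt+16\sqrt{\E\|u\|^{-8}}\sqrt{3e^{-\lambda/128}}
\;\le\;\frac{C}{\lambda^2}\;.
\end{align*}
Since $\E[(f^\top u)^4]=3(f^\top Qf)^2$, one more application of Cauchy--Schwarz yields
\begin{equation}\label{e:nonlinear}
\sup_{\theta\in K}\E\bigl[e_0(\theta,X)^2\bigr]\le C\,\frac{f^\top Qf}{\lambda}\;.
\end{equation}

Now run Algorithm~\ref{alg} with $\delta=\sqrt\sigma$. If $|\sigma\xi|\le\delta$, then $\theta$ is feasible, so $\widehat\theta\in S(\theta)$ and $|X(\widehat\theta-\theta)|\le2\delta$. Otherwise, the error is at most $2\|f\|_*$. Thus
\[
R\le\sup_{\theta\in K}\E\bigl[e_{2\sqrt\sigma}(\theta,X)^2\bigr]+4\|f\|_*^2\,\Pb\bigl(|\sigma\xi|>\sqrt\sigma\bigr)\;.
\]
By Lemma~\ref{l:limits}, for all sufficiently small $\sigma\ge0$ this is at most twice the right-hand side of \eqref{e:nonlinear}. The last claim of the theorem follows by adding Theorem~\ref{t:upper}.
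\end{proof}

We can now identify the classes on which linear estimators are always near-optimal.

\begin{corollary}\label{c:type}
Let $d\ge2$.
\begin{enumerate}
\item For every $K\subset\R^d$, we have $c\,T^2/\log^2(2d)\le\Pi(K)\le64\,T^2$.
\item A real Banach space has type~$2$ if and only if $\Pi$ is bounded over the unit balls of its finite-dimensional subspaces.
\item For the unit ball of $\ell_p^d$, and for the unit ball of the Schatten $p$-norm on $d\times d$ matrices, $\Pi$ is within universal constant factors of $d^{2/p-1}$ if $1\le p\le2$, and of $\min\{p,\log d\}$ if $2\le p\le\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:lower}, it is enough to estimate $\Lambda$. The first claim follows from Theorems~\ref{t:pisier} and~\ref{t:type}. The third is Lemma~\ref{l:examples} in Appendix~\ref{a:type}.

In the second claim, type~$2$ implies a bounded price by Corollary~\ref{c:risk}. Conversely, suppose that $\Lambda$ is bounded over the finite-dimensional subspaces. A norm within a factor $2$ of $\ell_1^k$ has $\Lambda\ge ck$ by Lemmas~\ref{l:basic} and~\ref{l:examples}, so the space has no such subspace when $k$ is large. By Theorem~\ref{t:pisier}, $\kappa$ is bounded over the finite-dimensional subspaces, and hence so is $T\le17\kappa\sqrt\Lambda$.
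\end{proof}

Finally, we return to the model of \citet{cvv}. A population has $m$ individuals with unknown values in $[-1,1]$. The learner observes without noise the values in a random subset with known distribution, and estimates the population mean. Suppose that individual $i$ has a known feature vector $a_i$ and value $a_i^\top\theta$, with $\theta\in K$. This is an experiment in our sense, so Theorem~\ref{t:upper} applies. It is again tight.

\begin{corollary}\label{c:population}
For every $K\subset\R^d$ with $d\ge2$, there are a finite population with features $\|a_i\|_*\le1$ and a sampling distribution for which estimating the population mean has $\Rlin>0$ and $\Rlin\ge c\,\Lambda(K)\,R$.
\end{corollary}

\begin{proof}
Fix $f\ne0$ and draw independent copies $X_1,\dots,X_M$ of the design of Theorem~\ref{t:lower}. Consider the noiseless experiment with target $f^\top$ whose design is uniform on these $M$ matrices. By the law of large numbers and Lemma~\ref{l:limits}, for large $M$ it almost surely satisfies \eqref{e:linlower} and, if $d\ge9$, also \eqref{e:nonlinear}, each up to a factor $2$. As before, this gives $\Rlin>0$ and $\Rlin\ge c\Lambda R$.

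Create one individual for each row of each $X_j$, and one more whose feature vector makes the average feature equal to $f$. Sample the individuals of a uniformly random $X_j$. Rescaling all features by a common factor ensures $\|a_i\|_*\le1$ and leaves $\Rlin/R$ unchanged.
\end{proof}

\section{Conclusions}

We have determined, up to universal constants, how much linear estimators can lose on a symmetric convex class when the design is random. In contrast with the fixed-design case, the answer depends on the class even for a single functional, and it is dimension-free exactly for norms of type~$2$. Our characterization concerns the worst design, which we find at the interpolation threshold and at low noise; a particular design can have a much smaller gap. We do not know whether the logarithmic factor between $\Lambda$ and $T^2$ can be removed for every body, as it can for $\ell_p$ and Schatten balls. We have also not addressed nonsymmetric classes, or the cost of computing the ground-state estimator.

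\appendix

\section{A Formula for the Linear Risk}\label{a:linear}

\begin{proof}[Proof of Lemma~\ref{l:linear}]
The risk of a linear estimator $W=W(X,F)$ at $\theta$ is $L(W,\theta\theta^\top)$, where
\[
L(W,\Sigma)=\E\Bigl[\tr\bigl((WX-F)\Sigma(WX-F)^\top\bigr)+\sigma^2|W|^2\Bigr]\;.
\]
We may restrict $W$ to the convex set of maps with $\E[|WX-F|^2+\sigma^2|W|^2]<\infty$, since all others have infinite worst-case risk. Then $L$ is convex in $W$, and affine and continuous in $\Sigma$ on the compact convex set $\cC$. The minimax theorem of \citet{fan} gives
\[
\Rlin=\inf_W\max_{\Sigma\in\cC}L(W,\Sigma)=\max_{\Sigma\in\cC}\inf_WL(W,\Sigma)\;.
\]
The inner infimum is concave and nonnegative in $\Sigma$. Mixing $\Sigma$ with a small multiple of an element of $\cC_+$ shows that its maximum over $\cC$ equals its supremum over $\cC_+$.

Fix $\Sigma\in\cC_+$ and let $H=[\,X\Sigma^{1/2}\ \ \sigma I_n\,]$. The contribution to $L$ of a row $w^\top$ of $W$, with corresponding row $f^\top$ of $F$, is $\E|H^\top w-(\Sigma^{1/2}f,0)|^2$. For each $(X,F)$ this is a least squares problem in $w$. Its minimum-norm solution is measurable, and it is admissible because it does at least as well as $w=0$ and $\Sigma\succ0$. The minimum value is the squared length of the projection of $(\Sigma^{1/2}f,0)$ onto $\ker H$. The elements of $\ker H$ are the vectors $(\Sigma^{-1/2}v,z)$ with $Xv+\sigma z=0$, so this value is the maximum in the definition of $\rho(\Sigma)$.
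\end{proof}

\section{The Spectral Ratio and Type 2}\label{a:type}

We start with some elementary properties of $\Lambda$.

\begin{lemma}\label{l:basic}
The spectral ratio satisfies the following.
\begin{enumerate}
\item $1/4\le\Lambda(K)\le16\,T(K)^2$.
\item If $K\subset K'\subset rK$, then $\Lambda(K')\ge\Lambda(K)/r^2$.
\item If $E\neq\{0\}$ is a subspace and $K\cap E$ is viewed as a body in $E$, then $\Lambda(K)\ge\Lambda(K\cap E)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $\varphi\in\Phi$, let $\Sigma=\int\theta\theta^\top\varphi^2\in\cC_+$. Integration by parts and Cauchy--Schwarz give
\[
f^\top v=-2\int(f^\top\theta)\,\varphi\,\partial_v\varphi\le\sqrt{f^\top\Sigma f}\,\sqrt{v^\top J(\varphi)v}\;.
\]
Taking $f=\Sigma^{-1}v$ shows that $J(\varphi)\succeq\Sigma^{-1}$. Hence $4\lambda(I)\ge\inf_{\Sigma\in\cC_+}\tr(\Sigma^{-1})>0$, and $\Lambda\ge1/4$.

For the upper bound, fix $Q\succeq0$ and $\Sigma\in\cC_+$, and change coordinates so that $\Sigma=I$. By \eqref{e:norm}, the function $h(x)=\max\{2T-\|x\|,0\}$ is $1$-Lipschitz for $|\cdot|$. The function $\varphi=h\sqrt\gamma$ is Lipschitz and vanishes outside $2TK$. It satisfies $\int\varphi^2\ge(\E[h(g)])^2\ge T^2$, and
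\[
\int\nabla\varphi^\top Q\nabla\varphi=\E\Bigl|Q^{1/2}\Bigl(\nabla h(g)-\frac{h(g)}2\,g\Bigr)\Bigr|^2\le(1+T)^2\tr Q
\]
by the triangle inequality in $L^2$. Therefore $\lambda_K(Q)=4T^2\lambda_{2TK}(Q)\le4(1+T)^2\tr Q\le16\,T^2\tr Q$.

(2) We have $\lambda_{K'}\ge\lambda_{rK}=\lambda_K/r^2$, and the set $\cC_+$ of $K'$ contains that of $K$.

(3) Let $(Q,\Sigma)$ be a pair in the definition of $\Lambda(K\cap E)$, extended by zero on $E^\perp$. Every slice $K\cap(x+E)$ lies in a translate of $2(K\cap E)$. Integrating slice by slice gives $\lambda_K(Q)\ge\lambda_{K\cap E}(Q)/4$. Fix $\Sigma_0\in\cC_+$, and let $\Sigma_\eps=(1-\eps)\Sigma+\eps\Sigma_0\in\cC_+$. For $v\in E$ we have $vv^\top\preceq(v^\top\Sigma^+v)\Sigma$, where $\Sigma^+$ is the inverse on $E$, and so $v^\top\Sigma_\eps^{-1}v\le v^\top\Sigma^+v/(1-\eps)$. Thus $\tr(Q\Sigma_\eps^{-1})\le\tr(Q\Sigma^+)/(1-\eps)$, and we let $\eps\downarrow0$.
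\end{proof}

The next lemma is our tool for bounding $\Lambda$ from below. It couples a prior of small Fisher information with independent signs, one coordinate at a time, in the manner of \citet{knothe}.

\begin{lemma}\label{l:signs}
Let $\Sigma\in\cC$. Suppose that $f_1,\dots,f_m,v_1,\dots,v_m\in\R^d$ satisfy $v_iv_i^\top\preceq\Sigma$ and $f_i^\top v_i>0$ for all $i$, and $f_i^\top v_j=0$ for $i\ne j$. If $\eps_1,\dots,\eps_m$ are independent uniform signs, then
\[
\sum_{i=1}^mf_i^\top v_i\le13\sqrt\Lambda\;\E\Bigl\|\sum_{i=1}^m\eps_if_i\Bigr\|_*\;.
\]
\end{lemma}

\begin{proof}
Let $\Sigma'$ be the average of $\Sigma$ and an element of $\cC_+$, so that $v_i^\top\Sigma'^{-1}v_i\le2$. Lemma~\ref{l:prior} with $a=5\Lambda$ gives $\varphi\in\Phi$ with $v_i^\top J(\varphi)v_i\le10\Lambda$ for all $i$. Draw $\theta$ with density $p=\varphi^2$, and set $Z_i=f_i^\top\theta$. The $f_i$ are linearly independent, so $(Z_1,\dots,Z_m)$ has a density.

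Let $M_i$ be a conditional median of $Z_i$ given $Z_1,\dots,Z_{i-1}$, chosen as an everywhere defined bounded measurable function of these variables. Set $\eps_i=\mathrm{sign}(Z_i-M_i)$. Each $\eps_i$ is uniform given $Z_1,\dots,Z_{i-1}$. Hence the signs are independent, and $\E[\eps_iM_i]=0$. Since $\theta\in K$,
\[
\E\Bigl\|\sum_i\eps_if_i\Bigr\|_*\ge\sum_i\E[\eps_iZ_i]=\sum_i\E|Z_i-M_i|\;.
\]
Fix $i$, write $|Z_i-M_i|=h(\theta)$, and let $t=(10\Lambda)^{-1/2}$. Translating $\theta$ by $tv_i$ leaves $M_i$ unchanged and increases $Z_i$ by $tf_i^\top v_i$. So $h(x)+h(x+tv_i)\ge tf_i^\top v_i$ for all $x$. Also,
\[
\int|p(x+tv_i)-p(x)|\,\mathrm dx\le2t\int|\varphi\,\partial_{v_i}\varphi|\le t\sqrt{v_i^\top J(\varphi)v_i}\le1\;,
\]
which means that $\int\min\{p(x),p(x+tv_i)\}\,\mathrm dx\ge1/2$. Therefore
\[
2\,\E[h(\theta)]=\int\bigl(h(x)p(x)+h(x+tv_i)p(x+tv_i)\bigr)\mathrm dx\ge\frac t2\,f_i^\top v_i\;.
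\]
Summing over $i$ and using $4\sqrt{10}\le13$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:type}]
The upper bound is in Lemma~\ref{l:basic}. For the lower bound, we combine Lemma~\ref{l:signs} with the usual duality between type and cotype. Let $\Sigma\in\cC$ attain the maximum defining $T^2$, and set $U=\Sigma^{1/2}$. Let $h(g)$ be a measurably chosen norming functional of $Ug$, multiplied by $\|Ug\|/T$. Then $\E\|h(g)\|_*^2=1$ and $\E[h(g)^\top Ug]=T$. The matrix $V=\E[h(g)g^\top]$ therefore satisfies
\[
\tr(UV)=T\qquad\text{and}\qquad\E\|Vg\|_*^2\le\kappa^2\;.
\]
Take a singular value decomposition $UV=\sum_{i=1}^ms_ia_ib_i^\top$ with all $s_i>0$. Put $f_i=Vb_i$ and $v_i=Ua_i$. Then $v_iv_i^\top\preceq\Sigma$ and $f_i^\top v_j=s_i\I\{i=j\}$. By Jensen's inequality, applied twice,
\[
\E\Bigl\|\sum_i\eps_if_i\Bigr\|_*\le\sqrt{\frac\pi2}\;\E\Bigl\|\sum_ig_iVb_i\Bigr\|_*\le\sqrt{\frac\pi2}\;\E\|Vg\|_*\le\sqrt{\frac\pi2}\;\kappa\;.
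\]
Lemma~\ref{l:signs} now gives $T=\tr(UV)\le\sum_is_i\le13\sqrt{\pi/2}\,\kappa\sqrt\Lambda\le17\kappa\sqrt\Lambda$.
\end{proof}

\begin{lemma}\label{l:examples}
Let $d\ge2$. For the unit balls of $\ell_p^d$ and of the Schatten $p$-norm on $d\times d$ matrices, $\Lambda$ is within universal constant factors of $d^{2/p-1}$ if $1\le p\le2$, and of $\min\{p,\log d\}$ if $p\ge2$.
\end{lemma}

\begin{proof}
The upper bounds follow from $\Lambda\le16T^2$. If $p\le2$, both norms are within a factor $d^{1/p-1/2}$ of a Euclidean norm. If $2\le p<\infty$, both have $T^2\le Cp$, by the Khintchine inequality and its noncommutative version \citep{lp}. If $p\ge q=\max\{2,\log d\}$, both are within a factor $e$ of the corresponding $q$-norm.

For the lower bounds, the diagonal matrices form a copy of $\ell_p^d$, so by Lemma~\ref{l:basic}(3) it suffices to treat $\ell_p^d$. If $p\le2$, apply Lemma~\ref{l:signs} with $\Sigma=I/d$, with $f_i$ the $i$-th standard basis vector, and with $v_i=f_i/\sqrt d$. This gives $\sqrt d\le13\sqrt\Lambda\,d^{1-1/p}$, that is, $\Lambda\ge d^{2/p-1}/169$. This inequality also holds for $d=1$.

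If $p\ge2$, let $k=\lfloor\min\{p,\log_2d\}\rfloor$. Map $a\in\R^k$ to the vector with coordinates $2^{-k/p}\eps^\top a$, indexed by $\eps\in\{-1,1\}^k$ and padded with zeros. Its $\ell_p^d$ norm lies between $\|a\|_1/2$ and $\|a\|_1$. Lemma~\ref{l:basic}(2)--(3) and the case $p=1$ give $\Lambda\ge ck$.
\end{proof}

\section{Lower Bound (deferred proofs)}\label{a:lower}

\begin{proof}[Proof of Lemma~\ref{l:regular}]
Choose $Q_0\succ0$ and $\Sigma_0\in\cC_+$ with $\tr(Q_0\Sigma_0^{-1})=1$ and $\lambda(Q_0)\ge\Lambda/2$. By Auerbach's lemma, there are vectors $x_1,\dots,x_9$ and $f_1,\dots,f_9$ with $\|x_i\|=\|f_i\|_*=1$ and $f_i^\top x_j=\I\{i=j\}$. Set
\[
P=\sum_{i=1}^9x_ix_i^\top,\qquad\Sigma=\frac{\Sigma_0}2+\frac P{18}\in\cC_+,\qquad Q=\frac{Q_0+P}{164}\;.
\]
Since $\Sigma\succeq\Sigma_0/2$ and $\Sigma\succeq x_ix_i^\top/18$, we have $\tr(Q\Sigma^{-1})\le(2+9\cdot18)/164=1$. By monotonicity, $\lambda(Q)\ge\lambda(Q_0)/164\ge\Lambda/328$.

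Finally, write $u=(u_0+\sum_ig_ix_i)/\sqrt{164}$, where $u_0\sim N(0,Q_0)$ is independent of $g$. If $\|u\|\le t$, then $|f_i^\top u_0+g_i|\le13t$ for $i=1,\dots,9$. Conditioning on $u_0$ gives $\Pb(\|u\|\le t)\le(13t)^9$, and hence $\E\|u\|^{-8}\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:limits}]
The function $(\delta,\theta,X)\mapsto e_\delta(\theta,X)$ is bounded by $2\|f\|_*$. It is also upper semicontinuous. Indeed, along a convergent sequence of arguments, every limit point of the maximizers is feasible for the limiting problem, because $K$ is compact and $\psi$ is continuous on $K$.

For the first claim, take $\delta_j\downarrow0$ and $\theta_j\in K$ along which the limit superior is attained. Passing to a subsequence, assume that $\theta_j\to\theta$. By the reverse Fatou lemma,
\[
\limsup_{j\to\infty}\E\bigl[e_{\delta_j}(\theta_j,X)^2\bigr]\le\E\bigl[e_0(\theta,X)^2\bigr]\le r_0\;.
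\]

For the second claim, fix $\eps>0$. By upper semicontinuity and bounded convergence, each point of $K$ has a compact neighborhood $N$ in $K$ with $\E[\max_{\theta\in N}e_0(\theta,X)^2]\le r_0+\eps$. Cover $K$ by finitely many such neighborhoods, and apply the strong law of large numbers to each of these maxima. Letting $\eps\downarrow0$ along a sequence completes the proof.
\end{proof}

\end{document}
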